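# A First-Moment Proof of the Accuracy Guarantee for Persistent Surveillance with Unknown Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baykal, Rosman, Kotowick, Donahue and Rus gave an algorithm that monitors Poisson events while learning their rates. Their central guarantee bounds the error of the rate estimates after any number of cycles. We prove it from one conditional expectation and Chebyshev's inequality, with no Poisson tail estimate. The resulting bound is stronger and holds jointly over the stations. When the prior shapes are at least one, our confidence level tends to one, whereas the original tends to zero. We also give an elementary proof of their per-cycle optimality theorem. Their final theorem, which converts accuracy into balance, is false as printed. We give a counterexample and prove a corrected version.

**Keywords:** persistent monitoring, Gamma–Poisson model, posterior variance, adaptive sampling

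## 1 Introduction

A robot that patrols several stations must decide how long to stay at each. To see equally many events everywhere, it should stay longest where events are rarest. If the rates are unknown, it must estimate them during the patrol, and the quality of its schedule depends on the accuracy of those estimates.

Baykal et al. [1] proposed an algorithm for this task and stated three theorems about it. Each policy is optimal for the estimated rates (Theorem 1), the estimates are accurate with a specified probability (Theorem 2), and the policies are therefore nearly optimal for the true rates (Theorem 3). We keep this numbering. We take Theorem 2 as the main result, together with the joint form that supplies the probability in Theorem 3.

The original route to Theorem 2 passes through a refined Poisson tail inequality, three lemmas (one stated without proof) and a corollary. It shows that the posterior variance contracts in every cycle with high probability. Our observation is that contraction *in expectation* suffices. The updated variance is an affine function of the observed count, so this requires only the mean of a Poisson variable.

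Our contributions are:

1. A short proof of a strengthened Theorem 2, for any set of stations at once.
2. A self-contained proof of Theorem 1, in which a geometric series and Stirling's bound replace the cited tail inequality.
3. A counterexample to Theorem 3 as printed, and a corrected theorem with the best factor that accuracy of the estimates implies.

### 1.1 Related Work

Yu, Karaman and Rus [2] studied balanced monitoring with known rates and characterized the optimally balanced policies. The model and algorithm considered here come from [1]. Later work [3, 4] treats time-varying rates with different algorithms. We know of no other proof of the guarantees of [1]. We retain two of its devices: restricting a rate to lie below its upper credible limit, and finishing with Chebyshev's inequality. Iterating a one-step inequality in expectation is a standard submartingale argument.

The tail inequality used in [1] is due to Short [5], who derived it from binomial inequalities of Zubkov and Serov [6]. Bounding a Poisson tail by a geometric series is classical [7, 8]. Its combination with Stirling's bound, our (6), appears in Adell and Cárdenas-Morales [9], who also compare it with Short's bound. Our Lemma 1 converts (6) into the form that the algorithm requires. Only Theorem 1 uses that lemma.

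## 2 Problem Definition

Events occur at stations $i\in[n]$ as independent Poisson processes with rates $\lambda_i$. The rates have independent priors $\mathrm{Gamma}(\alpha_{i,0},\beta_{i,0})$, in shape–rate form. As in [1], probabilities include the randomness of the rates.

In cycle $k\ge1$, the robot chooses a policy $\pi_k=(t_{1,k},\dots,t_{n,k})$ and observes counts $N_{i,k}\sim\mathrm{Pois}(\lambda_it_{i,k})$. Let $\mathcal F_k$ denote the history of the first $k$ cycles, and put $V_{i,k}:=\mathrm{Var}(\lambda_i\mid\mathcal F_k)$.

The balance of a policy $\pi=(t_1,\dots,t_n)$ under rates $\mu$ is
$$f(\pi;\mu):=\frac{\min_i\mu_it_i}{\sum_j\mu_jt_j}.$$
It is at most $1/n$, with equality exactly when all the products $\mu_it_i$ agree.

**Problem 1 (Per-cycle monitoring; Problem 3 of [1]).** Given $\delta$ and $\epsilon$, maximize $f(\pi_k;\mu)$ subject to the *uncertainty constraint*
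$$\mathbb P(V_{i,k}\le\delta V_{i,k-1}\mid\mathcal F_{k-1})>1-\epsilon\qquad\text{for all }i\in[n].\tag{1}$$

A solution is *approximately optimal* when $\mu$ is the vector of current estimates, and *ground-truth optimal* when $\mu=\lambda$.

## 3 Methods

This section recalls the algorithm of [1] and derives the properties that we use.

### 3.1 Learning the Rates

Observation times are functions of earlier counts. The likelihood of a history is therefore proportional to $\prod_i\prod_{j\le k}\lambda_i^{N_{i,j}}e^{-\lambda_it_{i,j}}$. Given $\mathcal F_k$, the rates are thus independent Gamma variables, with
$$\alpha_{i,k}=\alpha_{i,k-1}+N_{i,k},\qquad\beta_{i,k}=\beta_{i,k-1}+t_{i,k},\qquad V_{i,k}=\alpha_{i,k}/\beta_{i,k}^2.$$
In particular, *the pairs $(\lambda_i,N_{i,k})$, $i\in[n]$, are independent given $\mathcal F_{k-1}$.* The estimate used to plan cycle $k$ is $\hat\lambda_{i,k}:=\alpha_{i,k-1}/\beta_{i,k-1}$.

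### 3.2 Controlling Uncertainty

Fix a station and a cycle, and let $\mathrm{Gamma}(\alpha,\beta)$ be the current posterior. Its upper credible limit $u>0$ is defined by $\mathbb P(\lambda>u\mid\mathcal F_{k-1})=\epsilon/2$. Observing $N$ events in time $t$ reduces the variance to at most $\delta\alpha/\beta^2$ exactly when
$$N\le K(t):=\delta\alpha(\beta+t)^2/\beta^2-\alpha.$$

Write
$$D(a,b):=D_{\mathrm{KL}}(\mathrm{Pois}(a)\,\|\,\mathrm{Pois}(b))=b-a+a\ln\frac ab,\qquad\psi(x):=\frac{e^{-x}}{\sqrt{4\pi x}}.$$
The constant $W_\epsilon$, expressed in [1] through the Lambert function, is the solution of $\psi(W_\epsilon)=\epsilon/(2-\epsilon)$. The time $t^{\mathrm{low}}$ is defined by
$$D(ut,K(t))=W_\epsilon,\qquad K(t)>ut.\tag{2}$$
The second condition selects the root intended in [1], whose tail inequality applies only to thresholds above the mean.

The ratio
$$\rho(t):=\frac{K(t)}{ut}=\frac{\alpha}{u}\left(\frac{\delta t}{\beta^2}+\frac{2\delta}{\beta}-\frac{1-\delta}{t}\right)$$
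increases strictly from $-\infty$ to $\infty$. On the range where $\rho\ge1$, the divergence $D(ut,K(t))=ut(\rho-1-\ln\rho)$ increases strictly from $0$ to $\infty$. Hence (2) has a unique solution, and every $t\ge t^{\mathrm{low}}$ satisfies
$$K(t)>ut\tag{3}$$
and
$$D(ut,K(t))\ge W_\epsilon.\tag{4}$$

### 3.3 Generating Balanced Policies

The algorithm computes $t^{\mathrm{low}}_{i,k}$ for each station and executes the policy $\pi_k^*$ given by
$$t_{i,k}:=\frac{N_{\max}}{\hat\lambda_{i,k}},\qquad N_{\max}:=\max_j\hat\lambda_{j,k}t^{\mathrm{low}}_{j,k}.\tag{5}$$
Since $t_{i,k}\ge t^{\mathrm{low}}_{i,k}$, all its observation times satisfy (3) and (4).

## 4 Analysis

We treat per-cycle optimality first, then accuracy, and then balance under the true rates. The proof of the main result consists of Lemma 2 and the argument under Theorem 2. It is independent of Lemma 1 and Theorem 1. We write $x_+:=\max(x,0)$ and allow the same parameters as [1].

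**Assumption 1.** $0<\delta<1$ *and* $0<\epsilon<2(1+2e^{1/\pi})^{-1}$.

**Lemma 1 (Poisson tail at a real threshold).** *If $Y\sim\mathrm{Pois}(m)$ and $x>m>0$, then $\mathbb P(Y>x)<\psi(D(m,x))$.*

*Proof.* Let $j=\lfloor x\rfloor+1$. Since $\psi(D(m,\cdot))$ strictly decreases on $(m,\infty)$, it suffices to show that $\mathbb P(Y\ge j)\le\psi(D(m,j))$.

From $j$ onward, successive Poisson probabilities have ratio at most $m/(j+1)$. Put $z=1-m/(j+1)$. Summing a geometric series and using $j!\ge\sqrt{2\pi j}\,(j/e)^j$ gives
$$\mathbb P(Y\ge j)\le\frac{e^{-D(j,m)}}{z\sqrt{2\pi j}}.\tag{6}$$
It remains to check that
$$z^2e^{2D(j,m)-2D(m,j)}\ge 2D(m,j)/j.\tag{7}$$

Put $y=1-m/j\in(0,1)$ and $c=\sum_{l\ge3}\frac{2y^l}{l(l-1)}$, so that $0<c\le y^3$. The series for $\ln(1-y)$ gives
$$\frac{2D(m,j)}{j}=y^2+c,\qquad\frac{2D(j,m)}{j}=y^2+\sum_{l\ge3}\frac{2y^l}{l}\ge y^2+2c.$$
Also $z=y+\frac{1-y}{j+1}$, so $z^2\ge y^2+y(1-y)/j$. With $w=jy^2$, the left side of (7) is therefore at least
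$$\left(y^2+\frac{y(1-y)}{j}\right)(1+jc)\ \ge\ y^2+c\left[w+\frac{1-y}{w}+y(1-y)\right],$$
where we used $y^3\ge c$. The bracket is at least $1$ if $w\ge1$. Otherwise $y^2\le w<1$, and the bracket is at least $y^2+(1-y)+y(1-y)=1$. This proves (7). □

**Theorem 1 (Per-cycle optimality).** *For every $k\ge1$, the policy $\pi_k^*$ is an approximately optimal solution of Problem 1.*

*Proof.* By (5), the products $\hat\lambda_{i,k}t_{i,k}$ agree, so the estimated balance attains its maximum $1/n$.

To check (1), fix a station and condition on $\mathcal F_{k-1}$. Given any $\lambda\le u$, the count $N$ is stochastically at most $\mathrm{Pois}(ut)$. Lemma 1, (3) and (4) give
$$\mathbb P(N\le K(t))>\left(1-\frac\epsilon2\right)\bigl(1-\psi(W_\epsilon)\bigr)=1-\epsilon.\qquad\square$$

We turn to the main result. Define
$$p_i:=\begin{cases}1-\epsilon/2,&\alpha_{i,0}<1,\\ 1,&\alpha_{i,0}\ge1.\end{cases}$$

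**Lemma 2 (Contraction in expectation).** *For all $i\in[n]$, $k\ge1$ and $c\ge0$,*
$$\mathbb E\bigl[(1-cV_{i,k})_+\mid\mathcal F_{k-1}\bigr]\ge p_i\,(1-c\,\delta V_{i,k-1})_+.$$

*Proof.* Condition on $\mathcal F_{k-1}$, and write $V$ and $V'$ for the variances before and after the cycle. Whenever $\lambda\le u$, (3) gives
$$\mathbb E[V'\mid\lambda]=\frac{\alpha+\lambda t}{(\beta+t)^2}\le\frac{\alpha+K(t)}{(\beta+t)^2}=\delta V.\tag{8}$$
Consequently,
$$\mathbb E(1-cV')_+\ge\mathbb E\bigl[(1-cV')\mathbf 1_{\{\lambda\le u\}}\bigr]\ge(1-\epsilon/2)(1-c\,\delta V).$$
The left side is also nonnegative. This proves the lemma with factor $1-\epsilon/2$ for every prior, which already suffices for the bound of [1].

For the improvement when $\alpha_{i,0}\ge1$, we use Grünbaum's inequality in the form given in [10]: a real random variable $X$ with a log-concave density satisfies $\mathbb P(X\ge\mathbb EX)\ge1/e$. The posterior is log-concave because $\alpha\ge1$, and $\epsilon/2<1/3<1/e$. Hence $\mathbb E\lambda\le u$. The calculation (8), with $\mathbb E\lambda$ in place of $\lambda$, gives $\mathbb EV'\le\delta V$, so the indicator can be omitted. □

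**Theorem 2 (Joint bound on approximation error).** *For every $k\ge1$, every nonempty $I\subseteq[n]$ and all $\xi_i>0$,*
$$\mathbb P\bigl(|\hat\lambda_{i,k}-\lambda_i|<\xi_i\text{ for all }i\in I\bigr)>\prod_{i\in I}p_i^{\,k-1}\left(1-\frac{\delta^{k-1}V_{i,0}}{\xi_i^2}\right)_+.\tag{9}$$

*Proof.* Call the event $A$. For $0\le j\le k-1$, put
$$M_j:=\prod_{i\in I}p_i^{\,k-1-j}\left(1-\frac{\delta^{k-1-j}V_{i,j}}{\xi_i^2}\right)_+.$$
Lemma 2 and conditional independence of the stations give $\mathbb E[M_j\mid\mathcal F_{j-1}]\ge M_{j-1}$ for $1\le j\le k-1$.

Given $\mathcal F_{k-1}$, the rates are independent, with means $\hat\lambda_{i,k}$ and variances $V_{i,k-1}$. Chebyshev's inequality yields $\mathbb P(A\mid\mathcal F_{k-1})>M_{k-1}$. The inequality is strict because each posterior has a positive density near its mean. Thus $\mathbb P(A)>\mathbb EM_{k-1}\ge M_0$. □

Taking $I=\{i\}$ and using $p_i>1-\epsilon$ gives Theorem 2 of [1]:
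$$\mathbb P\bigl(|\hat\lambda_{i,k}-\lambda_i|<\xi\bigr)>(1-\epsilon)^{k-1}\left(1-\frac{\delta^{k-1}\mathrm{Var}(\lambda_i)}{\xi^2}\right).\tag{10}$$

**Remark (Notation in [1]).**

1. The displayed version of (10) in [1] carries a conditioning bar on the history. The probability must be averaged over histories, as in its verbal statement. Indeed, one sufficiently large count makes the posterior probability of every interval of length $2\xi$ arbitrarily small.
2. The symbol $\hat\lambda_{i,k}$ is also used there for the estimate *after* cycle $k$. Our proof covers that reading. Given $\mathcal F_{k-1}$, those errors are independent and have mean squares $\mathbb E[V_{i,k}\mid\mathcal F_{k-1}]\le V_{i,k-1}$, so the Chebyshev step still applies.
3. We give the divergence in (2) its standard meaning, with the arguments in the printed order. Short's inequality uses the opposite order. Theorem 1 is proved for the printed order. Theorems 2 and 3 hold for either, because they use (3) but not (4).

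To pass from accuracy to balance, define, as in [1],
$$\sigma_{\min}:=\sum_i\frac1{\lambda_i-\xi_i},\qquad\sigma_{\max}:=\sum_i\frac1{\lambda_i+\xi_i},\qquad\Delta:=\frac{\sigma_{\min}}{\sigma_{\max}}.$$
We also need
$$\Delta^*:=\frac1n\max_i\left(1+\frac{\lambda_i+\xi_i}{\lambda_i}\sum_{j\ne i}\frac{\lambda_j}{\lambda_j-\xi_j}\right).$$
Both factors are taken to be infinite if some $\xi_i\ge\lambda_i$. Despite the subscripts, $\Delta>1$.

**Theorem 3 (Corrected bound on optimality).** *Fix $k\ge1$ and $\xi_1,\dots,\xi_n>0$. With probability greater than the right side of (9) for $I=[n]$, both of the following hold.*

*(a) The planned count $N_{\max}$ is within a factor $\Delta$ of the expected count per station under the perfectly balanced policy with the same total observation time.*

*(b) The true balance is within a factor $\Delta^*$ of the ground-truth optimum:*
$$\frac1{n\Delta^*}\le f(\pi_k^*;\lambda)\le\frac1n.$$

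*Proof.* The ground-truth optimum is $1/n$, because the times $C/\lambda_i$ exceed $t^{\mathrm{low}}_{i,k}$ for large $C$. Work on the event in (9), and assume that every $\xi_i<\lambda_i$, since otherwise the claims are trivial.

Let $T=\sum_it_{i,k}$. The two counts in (a) are $T/\sum_i\hat\lambda_{i,k}^{-1}$ and $T/\sum_i\lambda_i^{-1}$. Both denominators lie between $\sigma_{\max}$ and $\sigma_{\min}$, which proves (a). For (b), (5) gives
$$\frac1{f(\pi_k^*;\lambda)}=\max_i\left(1+\frac{\hat\lambda_{i,k}}{\lambda_i}\sum_{j\ne i}\frac{\lambda_j}{\hat\lambda_{j,k}}\right)\le n\Delta^*.\qquad\square$$

When every $\xi_i<\lambda_i$, the error bounds alone imply no factor smaller than $\Delta^*$. To see this, let $\hat\lambda_{i,k}\uparrow\lambda_i+\xi_i$ at a maximizing index and $\hat\lambda_{j,k}\downarrow\lambda_j-\xi_j$ elsewhere. If the ratios $\xi_i/\lambda_i$ all agree, then $\Delta^*=(1+(n-1)\Delta)/n\le\Delta$.

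## 5 Results

### 5.1 Comparison of the Accuracy Bounds

The right side of (10) tends to zero as $k$ grows. The right side of (9) tends to one when the prior shapes are at least one, as they are in the synthetic experiments of [1].

For example, take one station with $\epsilon=0.1$, $\delta=0.5$, $V_{i,0}=\xi^2$ and $k=11$. Then (10) gives confidence $0.348$. Bound (9) gives at least $0.598$ for every prior, and $0.999$ if $\alpha_{i,0}\ge1$.

### 5.2 A Counterexample to the Printed Balance Factor

Theorem 3 of [1] asserts part (b) with $\Delta$ in place of $\Delta^*$, for arbitrary tolerances $\xi_i$. Its stated probability is the $n$th power of the right side of (10). We refute this with an instance in which that quantity is the same at every station.

Take $n=2$, $k=1$ and a large parameter $L$. Let
$$\lambda_1\sim\mathrm{Gamma}(100L^2,100L^3),\quad\xi_1=\frac1{2L^2},\qquad\lambda_2\sim\mathrm{Gamma}(100,100),\quad\xi_2=\frac12.$$
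Both stations have $V_{i,0}/\xi_i^2=0.04$, so the asserted probability exceeds $0.96^2>0.92$. The estimates are $\hat\lambda_{1,1}=1/L$ and $\hat\lambda_{2,1}=1$.

As $L\to\infty$, we have $L\lambda_1\to1$ in probability and $L\xi_1\to0$. Set aside the event $\lambda_2\le1/2$, which has probability at most $0.04$ by Chebyshev's inequality. On its complement, both $\sigma_{\min}/L$ and $\sigma_{\max}/L$ tend to $1$ in probability, and so does $\Delta$. However, the true balance converges in probability to
$$\frac{\min(1,\lambda_2)}{1+\lambda_2},$$
which is almost surely less than $1/2$.

The probability that the balance is within a factor $\Delta$ of the optimum therefore has limit superior at most $0.04$. Conditioning on accurate estimates does not rescue the claim, since that event has probability above $0.92$. The failure occurs because $\Delta$ is dominated by the station with the smallest rate, while a relative error at any station affects the balance.

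## 6 Conclusion

The accuracy guarantee of [1] follows, in a stronger and joint form, from the first-moment inequality (8) and Chebyshev's inequality. The proof applies to every adaptive schedule whose observation times are chosen at the start of each cycle and satisfy (3). A tail estimate is used only to verify the per-cycle constraint, and an elementary one suffices. The printed balance guarantee cannot be proved in its stated generality, but it holds with the factor $\Delta^*$ and at least the original confidence.
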